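# Lower bounds for branch-and-bound with inclusion-monotonic or inexpensive convex relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** McCormick's relaxations and their differentiable variants are assembled from inclusion-monotonic operations, and cost a constant multiple of one function evaluation. This article shows that each feature, on its own, forces exponentially large branch-and-bound trees on some strongly convex quadratic problems. Firstly, for each $\delta\in(0,1)$, explicit polynomials of degrees two and four in $N$ variables are constructed. Suppose that a scheme for either polynomial is fixed before the box is known, uses at most $\exp(N^{\Omega(\delta)})$ inclusion-monotonic operations of bounded arity, and has $k\le N^{1-\delta}-1$ auxiliary variables. Whatever reformulation is used, there is then a box on which branching on the original variables needs more than $2^{N^{1-\delta}/(k+1)}$ nodes. On this box the quadratic is strongly convex, and $N/2$ auxiliary variables give the exact minimum of the quartic. Secondly, a parametric quadratic is constructed that defeats every scheme evaluated by arithmetic, square roots and comparisons at $o(\log N)$ times the cost of the function, with data-dependent preprocessing included in this cost. For any prescribed $C$, there are data for which the function equals $\|z\|^2$, the convergence order at its minimizer is at most two, and tolerance $\varepsilon$ requires at least $C^N\log_2(1/\varepsilon)$ nodes. Both results hold for large $N$ and use no complexity hypothesis.

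**Keywords** Nonconvex optimization · McCormick relaxations · Auxiliary variables · Cluster problem · Circuit complexity

**Mathematics Subject Classification** 90C26 · 65G40 · 90C60 · 68Q17

## 1 Introduction

A deterministic branch-and-bound method discards a box once a convex relaxation shows that the objective function cannot improve appreciably there. McCormick's technique [24] builds such relaxations by following a factorable expression one operation at a time. It has generalized [28], multivariate [31] and differentiable [19, 20] versions.

In constructing twice-continuously differentiable relaxations, Khan and Barton [19] take care to retain two features of the classical technique. Firstly, each operation is *inclusion monotonic*: tighter input bounds give tighter output bounds. Secondly, the relaxations are *inexpensive*: an evaluation costs at most a constant times an evaluation of the function. The resulting relaxations converge at second order. This mitigates the *cluster problem*, but the estimated number of boxes near a minimizer still grows exponentially with the dimension unless the convergence prefactor is small [10, 32].

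The following example shows two standard ways of strengthening a weak relaxation.

*Example 1* The function $z\mapsto(z^2-1)^2+(z^2)^2$ has minimum $\frac12$ on $[-1,1]$. Its classical McCormick relaxation treats the two occurrences of $z^2$ separately, and vanishes at $z=0$. An auxiliary variable $t$ with $z^2\le t\le1$ gives the exact bound $\min\,((t-1)^2+t^2)=\frac12$. Rewriting the function as $2(z^2-\frac12)^2+\frac12$ gives the same bound without any new variable.

Auxiliary variables are known to help when subexpressions are repeated [31], and hybrid methods introduce a few of them for this reason [25]. Such comparisons concern a given expression, and leave two questions unanswered. Can a good reformulation, with good relaxation rules and a few auxiliary variables, always compete with the full auxiliary variable method? And can any inexpensive scheme, however it is designed, remove the cluster problem?

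This article answers both questions negatively, in the models described in Section 2. Theorem 1 concerns schemes that are fixed before the box is known and are built from monotone operations with few arguments. It permits arbitrary reformulations of stretched-exponential size. For an explicit quartic in $N$ variables, with $k\le N^{1-\delta}-1$ auxiliary variables and branching on the original variables, it gives the tradeoff
$$(k+1)\log_2(\text{number of nodes})>N^{1-\delta}.$$
This is nearly optimal at both ends: $N/2$ auxiliary variables suffice without branching, and $2^{O(N\log N)}$ nodes suffice without auxiliary variables. The same lower bound holds for a quadratic that is strongly convex on the box considered.

Theorem 2 drops monotonicity and restricts only the number of algebraic operations, including any spent on processing the problem data. It shows that an inexpensive scheme cannot guarantee a convergence order above two at nondegenerate minimizers. Nor can its prefactor be bounded in terms of the function being relaxed.

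Observe that neither result reflects difficulty in the optimization problems themselves. On both quadratic examples, an αBB relaxation [1] based on the smallest eigenvalue of the Hessian in the free variables is exact. Third-order methods are also available at greater expense [12, 21].

Earlier limitations are of a different kind. Bompadre and Mitsos [5] show that a convex underestimator and a concave overestimator of a nonaffine smooth function cannot both converge pointwise at an order above two. This does not restrict the underestimator near a nondegenerate minimizer. Hertling [15] proves a second-order barrier for expressions evaluated with the four basic interval operations. Size bounds derived from extension complexity, as in [16], also apply to lifted linear programs, and so do not separate these from reduced-space methods.

The closest precedent for Theorem 1 is due to Bessiere et al. [3], who relate unit propagation for discrete constraints to monotone Boolean circuits. Monotone real circuits [26] have also been used to bound integer branch-and-bound trees [14]. The circuit estimate below adapts the matching sunflower argument of Cavalar et al. [6], based on Razborov's method [27], to real gates. The main additional step uses convexity to fix all auxiliary variables at a single value.

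Regarding Theorem 2, Martens et al. [23] reduce matrix multiplication to computing a Hessian diagonal, and deduce a superlinear bound for bounded-depth circuits. Chen [8] shows that deterministic verification and computation of real matrix products have the same exponent. Theorem 2 needs neither a depth restriction nor a hypothesis on that exponent.

Section 2 defines the two classes of schemes, and Section 3 constructs the test functions. Section 4 contains the main theorems, whose scope is discussed in Section 5. Cited tools and three intermediate lemmata are collected in the appendices.

## 2 Background and preliminaries

This section formalizes node counts, monotone schemes and inexpensive schemes. Boxes are written in boldface, as in $\boldsymbol x=[\underline x,\overline x]$, and may have sides of width zero. The Euclidean norm is $\|\cdot\|$.

### 2.1 Covers

**Definition 1** Suppose that $\mathrm{LB}$ assigns to each box a lower bound for $f$ on that box. A *cover of $\boldsymbol x$ at level $\beta$* is a finite family of boxes whose union contains $\boldsymbol x$, each satisfying $\mathrm{LB}\ge\beta$.

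Consider a method that branches on the variables of $f$, fathoms by comparing $\mathrm{LB}$ with an incumbent, and terminates with absolute tolerance $\varepsilon$. Its fathomed nodes form a cover at level $\min_{\boldsymbol x}f-\varepsilon$. Lower bounds for covers therefore apply to every branching rule and node order, even if a minimizer is known in advance.

### 2.2 Monotone schemes

**Definition 2 (adapted from [26])** A *monotone circuit* of size $s$ and fan-in $r$ is a sequence of $s$ gates, the last of which is the output. Each gate applies an arbitrary nondecreasing function to at most $r$ inputs or earlier gates. Values lie in $[-\infty,+\infty]$.

**Definition 3** A *monotone scheme* for $f:[-1,1]^N\to\mathbb R$, with $k$ auxiliary variables, size $s$ and fan-in $r$, is a function $\Phi(\boldsymbol x,z,t)\in\mathbb R\cup\{+\infty\}$. It is defined for $z\in\boldsymbol x\subset[-1,1]^N$ and $t\in\mathbb R^k$, and satisfies the following conditions.

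1. For each $\boldsymbol x$, the function $\Phi(\boldsymbol x,\cdot,\cdot)$ is convex.
2. For each $\boldsymbol x$ and $z\in\boldsymbol x$, some $t$ satisfies $\Phi(\boldsymbol x,z,t)\le f(z)$.
3. For each fixed $(z,t)$, some monotone circuit of size at most $s$ and fan-in $r$ computes $-\Phi(\boldsymbol x,z,t)$ from $(-\underline x,\overline x)$, for all boxes $\boldsymbol x$ containing $z$.

Its lower bound is $\mathrm{LB}(\boldsymbol x):=\inf_{z\in\boldsymbol x,\,t}\Phi(\boldsymbol x,z,t)$.

The circuit may depend arbitrarily on $f$, $z$ and $t$. Thus, all work that does not involve the box is free, and so is the minimization defining $\mathrm{LB}$. Condition 3 implies that
$$z\in\boldsymbol x\subset\boldsymbol x'\quad\Longrightarrow\quad\Phi(\boldsymbol x',z,t)\le\Phi(\boldsymbol x,z,t).\tag{1}$$

The next result uses the terminology of [19]. A McCormick object is a pair $(\boldsymbol y^{\rm B},\boldsymbol y^{\rm C})$ holding interval bounds and values of relaxations. A relaxation function is an inclusion-monotonic operation on such objects that propagates valid convex and concave relaxations.

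**Proposition 1** *Suppose that $f$ is expressed through $L$ operations, each having at most $m$ arguments and a relaxation function, with no domain violations. The resulting convex relaxations form a monotone scheme with $k=0$, size $4L$ and fan-in $4m$. Promoting $k$ intermediate results to auxiliary variables gives a monotone scheme with $k$ auxiliary variables, size $O(L)$ and fan-in $4m$.*

*Proof* Encode an object as $(-\underline y^{\rm B},\overline y^{\rm B},-\underline y^{\rm C},\overline y^{\rm C})$. Inclusion becomes the componentwise order, so each operation consists of four nondecreasing functions. A partially defined nondecreasing function $\psi$ extends to all arguments by $a\mapsto\sup\{\psi(b):b\le a\}$. The input objects are $(\boldsymbol x_i,[z_i,z_i])$, in which $z$ is constant. This proves the first claim.

If the $j$th promoted result has object $(\boldsymbol y^{\rm B},\boldsymbol y^{\rm C})$, then later operations receive $(\boldsymbol y^{\rm B},[t_j,t_j])$, and $\Phi$ is $+\infty$ unless $t_j\in\boldsymbol y^{\rm B}\cap\boldsymbol y^{\rm C}$. Taken in order, these constraints are convex, and the true intermediate values satisfy them. Each requires four gate values to reach fixed thresholds. Hence $-\Phi$ is the minimum of the former output and $4k$ threshold gates with values $\pm\infty$. □

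*Remark 1* Proposition 1 covers the classical and multivariate rules, and the rules of [19] with fixed smoothing parameters [19, Theorem 5]. Bounds on covers also pass to any scheme whose lower bounds are weaker than those of a monotone scheme. This includes linearizations at box-dependent points. It also includes the box-dependent smoothing parameters of [19, Section 5.1], since the unsmoothed product rule is at least as tight.

### 2.3 Inexpensive schemes

An *algebraic computation tree* [2] operates on real inputs and constants using $+,-,\times,\div,\sqrt{\ }$ and comparisons. Its depth is its worst-case number of operations.

**Definition 4** Consider a function $g(z;p)$ with data $p$. A *scheme for $g$* assigns a convex underestimator $\phi(p,\boldsymbol x,\cdot)$ of $g(\cdot;p)$ on $\boldsymbol x$ to every $p$ and every box $\boldsymbol x$. Its lower bound is $\mathrm{LB}(\boldsymbol x):=\inf_{z\in\boldsymbol x}\phi(p,\boldsymbol x,z)$.

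The scheme has *verification cost* $T$ if some algebraic computation tree of depth at most $T$ has the following property: $\phi(p,\boldsymbol x,z)\ge\beta$ if and only if the tree accepts $(p,\underline x,\overline x,z,\beta,w)$ for some certificate $w\in\mathbb R^T$.

Evaluating $\phi$ and comparing it with $\beta$ is one method of verification. For polynomial $g$, the scheme of [19] therefore has verification cost $O(\operatorname{cost}(g))$, where $\operatorname{cost}(g)$ counts the operations in the given expression. The same holds for the optimal value of a linear programming relaxation that is assembled in $O(\operatorname{cost}(g))$ operations and has $O(\operatorname{cost}(g))$ nonzero coefficients. In that case $\phi$ is constant in $z$, and $w$ is a dual solution. Solving the lower bounding problem is never charged.

## 3 Test functions

This section constructs the functions used in the two main theorems.

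### 3.1 Two polynomials on a bipartite graph

Fix $\delta\in(0,1)$. For an integer $n\ge2$, set
$$B:=n^{\lceil5/\delta\rceil},\qquad N:=2Bn^2.$$
Consider $B$ disjoint copies of $K_{n,n}$, called *blocks*. The vertices on the two sides of a block are its *rows* and *columns*.

Given a vector $y$ indexed by all edges, let $y(v)$ be its sum over the edges at vertex $v$. Let $\sigma_b(y)$ be its sum over block $b$, and let $\sigma(y):=\sum_b\sigma_b(y)$. Define
$$D(y):=2n^3B\sum_b\sum_{v\in b}\Big(y(v)-\frac{\sigma_b(y)}n\Big)^2.$$

**Definition 5** Write $z\in\mathbb R^N$ as a pair $(\xi,\xi')$ of edge vectors. With $y:=\xi-\xi'$, and with $y^2$ denoting its entrywise square, define
$$f_2(z):=D(y)-\sigma(y)^2+\frac{\|z\|^2}N,\qquad f_4(z):=D(y^2)+(\sigma(y^2)-n)^2-\frac{n^2}2.$$

Both functions can be evaluated in $O(N)$ operations.

**Definition 6** For a coloring $\chi$ of the vertices with $0$ and $1$, let $E(\chi)$ be the set of monochromatic edges. In the box $\boldsymbol x_\chi$, the coordinates $\xi_e,\xi'_e$ range over $[-1,1]$ if $e\in E(\chi)$, and are zero otherwise. The coloring is *unbalanced* if, in every block, the numbers of rows and of columns with color $1$ differ.

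A *random coloring* independently gives color $1$ to each row with probability $\frac23$ and to each column with probability $\frac13$.

By Hoeffding's inequality, a random coloring is unbalanced with probability at least $1-Be^{-n/9}$.

**Lemma 1** *The following statements hold.*

(a) *If $z\in[-1,1]^N$ and $y$ or $-y$ is the indicator vector of a perfect matching of one block, then $f_2(z),f_4(z)\le-n^2/2$.*

(b) *If $\chi$ is unbalanced, then $f_2$ and $f_4$ are nonnegative on $\boldsymbol x_\chi$, and $f_2$ is strongly convex there.*

(c) *The auxiliary variable method gives a monotone scheme for $f_4$ with $N/2$ auxiliary variables, size $O(N)$ and bounded fan-in, whose lower bound is exact on every $\boldsymbol x_\chi$.*

*Proof* In (a), $D(y)=D(y^2)=0$ and $|\sigma(y)|=\sigma(y^2)=n$, which gives the claim.

For (b), let $y$ be supported on $E(\chi)$. Let $I$ and $J$ be the rows and columns of color $1$ in block $b$. Then $\sum_{v\in I}y(v)=\sum_{v\in J}y(v)$, and so
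$$(|J|-|I|)\frac{\sigma_b}n=\sum_{v\in I}\Big(y(v)-\frac{\sigma_b}n\Big)-\sum_{v\in J}\Big(y(v)-\frac{\sigma_b}n\Big).$$
Since $|I|\ne|J|$, the Cauchy–Schwarz inequality gives $\sigma_b^2\le2n^3\sum_{v\in b}(y(v)-\sigma_b/n)^2$. Hence $\sigma(y)^2\le B\sum_b\sigma_b^2\le D(y)$. The quadratic form $f_2$ is thus at least $\|z\|^2/N$ on the span of $\boldsymbol x_\chi$. Applying the same estimate to $y^2$ gives
$$f_4(z)\ge\sigma(y^2)^2+(\sigma(y^2)-n)^2-n^2/2\ge0.$$

For (c), let $[\underline y_e,\overline y_e]$ be the range of $y_e$ on the box. Set $\Phi:=D(t)+(\sigma(t)-n)^2-n^2/2$ if
$$y_e^2\le t_e\le y_e^2+(y_e-\underline y_e)(\overline y_e-y_e)\quad\text{for all }e,$$
and set $\Phi:=+\infty$ otherwise. The upper bound is the usual secant, which is affine in $y_e$ and increases with the box. So Definition 3 is satisfied. On $\boldsymbol x_\chi$, each feasible $t$ is supported on $E(\chi)$ and has entries in $[0,4]$. It therefore equals $y^2$ at some point of that box. □

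### 3.2 A quadratic with a concealed Hessian

In this subsection, $N$ is any large integer and $q:=\lfloor N^{1/12}\rfloor$. The following graph uses alternating steps in the manner of Hesse [17].

**Lemma 2** *There is an acyclic directed graph with at most $8q^6$ arcs, of which at most $4q^6$ are marked, and with $q^6$ designated paths, such that:*

- *arc lengths are positive integers, and every path has length at most $2q^3$;*
- *each designated path is the unique shortest path between its endpoints, and has $q$ marked arcs;*
- *each marked arc lies on at most $q$ designated paths, and two designated paths share at most one marked arc.*

*Proof* Take vertices $(l,u,v)$ with $0\le l\le2q$ and $1\le u,v\le2q^2$. For each $a\in\{1,\dots,q\}$, include the following arc of length $a^2$ whenever its head exists. If $l$ is even, it leads to $(l+1,u+a,v)$ and is marked. If $l$ is odd, it leads to $(l+1,u,v+a)$.

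A designated path starts at $(0,u,v)$ with $u,v\le q^2$, and reaches the last layer using one step size $a$ in even layers and one step size $b$ in odd layers. Strict convexity of the square makes it the unique shortest path. It is determined by $b$ and any one of its marked arcs. Any two of its marked arcs determine $b$. □

Copies of this graph are now attached to $N$ sources and $N$ sinks. For each integer $h$, divide the pairs $1\le i<j\le N$ with $i+j=h$ into batches of size $q^6$, discarding a remainder of fewer than $q^6$ pairs. At most $2N^{3/2}$ pairs are discarded in total. The others are *retained*.

Give each batch its own copy of the graph, and assign its pairs bijectively to the designated paths. For the pair $(i,j)$, join source $i$ to the start of its path by an arc of length $2q^3(h-2i)^2$. Join the end of this path to sink $j$ by an arc of length $2q^3(h-2j)^2$. The resulting network has at most $5N^2$ arcs, of which $m\le2N^2$ are marked.

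Any path from source $i$ to sink $j$ passes through one copy, whose sum $h$ satisfies $i<h/2<j$. Moreover,
$$(h-2i)^2+(h-2j)^2=2(h-i-j)^2+2(i-j)^2.$$
Using a copy with $h\ne i+j$ thus adds at least $4q^3$ to the lengths of the two joining arcs, which exceeds the length of any path within a copy. Among copies with $h=i+j$, source $i$ and sink $j$ each have at most one joining arc. So, for a retained pair, the unique shortest path from $i$ to $j$ follows the assigned designated path. Denote its length by $d_{ij}$. This use of quadratic weights follows Strassen's degeneration argument [29].

Let $\mu$ be the reciprocal of four times the total number of source–sink paths. Given $\theta\in\mathbb C^m$, weight each arc by $\mu^{\rm length}$, multiplied by $\theta_e$ if it is the marked arc $e$. Let $M_{ij}(\theta)$ be the sum, over paths from $i$ to $j$, of the products of their weights.

**Definition 7** For data $p=(\lambda,\kappa,\theta,c)$, with each $\theta_e$ stored as two reals, define
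$$g(z;p):=\lambda\|z\|^2+\kappa\sum_{i<j}\big(\operatorname{Re}M_{ij}(\theta)-c_{ij}\big)z_iz_j.$$

One pass through the network, with value $z_i$ at source $i$, gives $\sum_iM_{ij}z_i$ at every sink $j$. Since $M_{ij}=0$ unless $i<j$, the function $g$ is factorable with $\operatorname{cost}(g)=\Theta(N^2)$.

For a retained pair, let $A_{ij}\in\{0,1\}^m$ be the row vector indicating the marked arcs of its designated path. If $\theta_e=\exp(2\pi\mathrm i\,\omega_e)$ for real $\omega_e$, then the choice of $\mu$ gives
$$\big|\mu^{-d_{ij}}\operatorname{Re}M_{ij}(\theta)-\cos(2\pi A_{ij}\omega)\big|\le\tfrac14.\tag{2}$$

## 4 Main results

### 4.1 Reformulation, auxiliary variables and branching

The first theorem should be read together with Lemma 1(b) and (c), which show that the problems considered are easy for other methods.

**Theorem 1** *Fix $\delta\in(0,1)$, let $n$ be sufficiently large, and let $f$ be $f_2$ or $f_4$ from Definition 5. Consider any monotone scheme for $f$ with $k$ auxiliary variables, size $s\ge2$ and fan-in $r\ge1$, where*
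$$k+1\le N^{1-\delta},\qquad r\log_2s\le N^{\delta/54}.$$
*With probability $1-o(1)$ as $n\to\infty$, uniformly over such schemes, a random coloring $\chi$ is unbalanced and every cover of $\boldsymbol x_\chi$ at any level $\beta>-n^2/2$ has more than*
$$2^{N^{1-\delta}/(k+1)}$$
*members. In particular, branching on the original variables requires this many nodes for every tolerance $\varepsilon<n^2/2$.*

*Proof* The definition of $N$ gives $n^5\le N^\delta\le n^9$, so that $r\log_2s\le n^{1/6}$. Set $\ell:=(k+1)n^2$, and form $G:=\lfloor B/\ell\rfloor$ disjoint *groups* of $\ell$ blocks. Since $B/\ell\ge\frac n2N^{1-\delta}/(k+1)$, it follows for $n\ge8$ that
$$G/2\ge N^{1-\delta}/(k+1)\ge1.\tag{3}$$

Call $z=(\xi,\xi)$ a *base point* if $\xi$ has entries in $\{0,\pm1\}$, at most $G/2$ of which are nonzero. There are at most $(N+1)^{G/2}$ base points, and each vanishes on at least $G/2$ groups.

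Fix a base point $z$ and a group on which it vanishes. For a set $E$ of edges in this group, let $\boldsymbol x(z,E)$ be the box in which $\xi_e$ ranges over $[-1,1]$ for $e\in E$, while all other coordinates are fixed as in $z$.

*Step 1: fixing the auxiliary variables.* Let $P_b$ be a perfect matching of one block $b$ in the group. The points $(\xi\pm\mathbf 1_{P_b},\xi)$ lie in $\boldsymbol x(z,P_b)$ and have midpoint $z$. By Lemma 1(a) and conditions 1 and 2 of Definition 3, some $t(P_b)\in\mathbb R^k$ satisfies
$$\Phi(\boldsymbol x(z,P_b),z,t(P_b))\le-n^2/2.$$

Now choose the $\ell$ matchings $P_b$ independently and uniformly, and let $P$ be their union. By (1) and convexity, $\Phi(\boldsymbol x(z,P),z,t)\le-n^2/2$ for every $t$ in the convex hull of the points $t(P_b)$.

For large $n$, we have $\ell\ge256(k+1)\ln(2\ell\,n!)$, since $\ell\le B$. Lemma 3 in Appendix B therefore supplies a point $t^*$, depending only on $z$ and the group, for which
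$$\Pr\big[\Phi(\boldsymbol x(z,P),z,t^*)\le-n^2/2\big]\ge\tfrac12.$$

*Step 2: passing from matchings to colorings.* The function $E\mapsto-\Phi(\boldsymbol x(z,E),z,t^*)$ is computed by a monotone circuit from the indicator vector of $E$. Indeed, $-\underline\xi_e$ and $\overline\xi_e$ both equal the indicator of $e\in E$ for edges of the group, and the remaining inputs are constant.

Let $E'$ be the part of $E(\chi)$ in the group. By Lemma 4, the inequality
$$\Phi(\boldsymbol x(z,E'),z,t^*)\le-n^2/2\tag{4}$$
fails with probability at most $\exp(-n^{1/6})$. For a fixed base point, these events are independent across groups. Thus, except with probability
$$\big((N+1)\exp(-n^{1/6})\big)^{G/2}=o(1),$$
every base point has a group on which it vanishes and for which (4) holds. Fix any unbalanced $\chi$ with this property.

*Step 3: examining a cover.* Suppose that at most $2^{G/2}$ boxes cover $\boldsymbol x_\chi$. Consider the $2^{|E(\chi)|}$ points of $\boldsymbol x_\chi$ with $\xi_e=\xi'_e=\pm1$ for every $e\in E(\chi)$. Some box $\boldsymbol x$ of the family contains at least a fraction $2^{-G/2}$ of them.

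For each $e\in E(\chi)$, the projection of $\boldsymbol x$ onto $(\xi_e,\xi'_e)$ contains at least one of $\pm(1,1)$. Each edge for which it contains only one of them halves the fraction, so there are at most $G/2$ such exceptional edges. For every other edge of $E(\chi)$, the projection is $[-1,1]^2$.

Let $z$ equal the contained point on each exceptional edge, and let it vanish elsewhere. Then $z$ is a base point, and $\boldsymbol x\supset\boldsymbol x(z,E')$ for every group on which $z$ vanishes. By (1) and (4), $\mathrm{LB}(\boldsymbol x)\le-n^2/2$. So the family is not a cover at level $\beta$. The claims now follow from (3) and Lemma 1(b). □

### 4.2 Evaluation cost and the cluster problem

The second theorem assumes no monotonicity, continuity or compositional structure.

**Theorem 2** *For each $\delta\in(0,1)$, there is $c_\delta>0$ such that the following holds for sufficiently large $N$. Let $\phi$ be a scheme for the function $g$ of Definition 7, with verification cost $T\le c_\delta N^2\ln N$. For each $\lambda\in[0,1]$ and $K>0$, there are data $p$ such that $g(z;p)=\lambda\|z\|^2$ for all $z$, and*
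$$\phi(p,\boldsymbol x,z)<\lambda\|z\|^2-K\tau^2\tag{5}$$
*whenever $z\in\boldsymbol x$, $\tau>0$, and $[z_i-\tau,z_i+\tau]\subset\boldsymbol x_i$ for at least $\delta N$ indices $i$.*

*Proof* Fix $\lambda$ and $K$, and set $\kappa:=2(K+2)\mu^{-\max d_{ij}}$. For $\omega\in(0,1)^m$, define $p(\omega)$ by $\theta_e:=\exp(2\pi\mathrm i\,\omega_e)$ and $c_{ij}:=\operatorname{Re}M_{ij}(\theta)$. Then $g(z;p(\omega))=\lambda\|z\|^2$. Call $\omega$ *easy* if (5) fails for $p(\omega)$ and some admissible $(\boldsymbol x,z,\tau)$. It suffices to show that the easy points lie in a set of volume less than one.

Choose an index set $I$ with $|I|\ge\delta N$, and a sign $s_{ij}$ for each retained pair. Let $S(I,s)$ consist of all $(\theta,c,\underline x,\overline x,z,\tau,w)$ such that:

- $|\theta_e|=1$ and $\theta_e\ne1$ for each $e$;
- $s_{ij}c_{ij}\ge0$ for each retained pair;
- $z\in\boldsymbol x$, $\tau>0$, and $[z_i-\tau,z_i+\tau]\subset\boldsymbol x_i$ for $i\in I$;
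- the verifying tree accepts with certificate $w$ and $\beta:=g(z;p)-K\tau^2$, where $p=(\lambda,\kappa,\theta,c)$.

Here $c$ is not required to equal $\operatorname{Re}M(\theta)$. Membership is therefore decided by a tree of depth $T+O(N^2)$ with $T+O(N^2)$ inputs. By Proposition 5, all these sets together have at most $2^{O(T+N^2)}$ connected components. The angle vector $\omega\in(0,1)^m$ is a continuous function on each set, and every easy $\omega$ lies in the image of some component.

Consider a point of $S(I,s)$ and a retained pair $i<j$ in $I$. For $v:=\tau(e_i\pm e_j)$, convexity and validity of $\phi$ give
$$\begin{aligned}g(z;p)-K\tau^2&\le\tfrac12\big(g(z+v;p)+g(z-v;p)\big)\\&=g(z;p)+2\lambda\tau^2\pm\kappa\tau^2\big(\operatorname{Re}M_{ij}(\theta)-c_{ij}\big).\end{aligned}$$
Hence $|\operatorname{Re}M_{ij}(\theta)-c_{ij}|\le(K+2)/\kappa\le\frac12\mu^{d_{ij}}$. Together with (2), this yields
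$$s_{ij}\cos(2\pi A_{ij}\omega)\ge-\tfrac34.$$
So $A_{ij}\omega$ avoids $\mathbb Z+\frac12$ if $s_{ij}=1$, and avoids $\mathbb Z$ if $s_{ij}=-1$. On any one component, it is confined to an interval of length one.

For large $N$, the set $I$ contains at least $\delta^2N^2/4$ retained pairs. Lemma 5 then bounds the volume of the image of each component. The easy points thus lie in a set of volume at most
$$2^{O(T+N^2)}\,(q/2)^{-\delta^2N^2/64}.$$
Since $q=\lfloor N^{1/12}\rfloor$, this tends to zero if $c_\delta$ is small enough. □

Taking $\lambda=1$, $z=0$ and $\boldsymbol x=[-\tau,\tau]^N$ gives $\mathrm{LB}(\boldsymbol x)<-K\tau^2$ for all $\tau>0$. The convergence order at the minimizer is therefore at most two, and the prefactor can be arbitrarily large although the Hessian is $2I$. The following corollary shows that no choice of boxes avoids the consequences.

**Corollary 1** *Consider any scheme as in Theorem 2.*

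(a) *For each $\gamma\in(0,\frac14]$, there are data with $g(z;p)\equiv\|z\|^2$ such that, for all $\varepsilon\in(0,1)$, every cover of $[-1,1]^N$ at level $-\varepsilon$ has at least $\frac16\gamma^{-(1-\delta)N}\log_2(1/\varepsilon)$ members.*

(b) *There are data with $g(z;p)\equiv0$ such that, for all $\varepsilon\in(0,1)$, every such cover has at least $\varepsilon^{-(1-\delta)N/2}$ members.*

*Proof* For (a), take $\lambda=1$ and $K=(N+1)/\gamma^2$. Consider the cubes $\boldsymbol b_\rho:=[-\rho,\rho]^N$ with $\rho\in\{1,\frac12,\frac14,\dots\}$ and $\rho^2\ge\varepsilon$. There are at least $\frac12\log_2(1/\varepsilon)$ of them.

Suppose that a member $\boldsymbol x$ of the cover meets $\boldsymbol b_\rho$. If at least $\delta N$ sides of $\boldsymbol x\cap\boldsymbol b_\rho$ had length at least $2\gamma\rho$, then (5) at its midpoint would give
$$\mathrm{LB}(\boldsymbol x)<N\rho^2-K\gamma^2\rho^2\le-\varepsilon.$$
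So more than $(1-\delta)N$ sides are shorter than $2\gamma\rho$. Hence $\boldsymbol x$ occupies at most a fraction $\nu:=\gamma^{(1-\delta)N}$ of the volume of $\boldsymbol b_\rho$.

Let $\boldsymbol b_{\rho_0}$ be the smallest of these cubes that meets $\boldsymbol x$. If $\rho_0<1$, each short side at scale $2\rho_0$ has length below $\rho_0$ and meets $[-\rho_0,\rho_0]$. It does not reach $\pm2\rho_0$, and so is an entire side of $\boldsymbol x$. The fraction occupied at scale $2^i\rho_0$ is consequently at most $2^{1-i}\nu$ for $i\ge1$.

The fractions occupied by one box thus sum to at most $3\nu$ over all scales. Every cube must be covered, which proves (a).

For (b), take $\lambda=0$, $K=1$ and $\tau=\sqrt\varepsilon$, and apply the same volume argument to $\boldsymbol b_1$ alone. □

## 5 Sharpness and scope

### 5.1 Monotone schemes

The exponent $1-\delta$ in Theorem 1 cannot be replaced by a number above one. Lemma 1(c) shows this for the number of auxiliary variables. For the number of nodes, the natural interval extensions of $f_2$ and $f_4$ have Lipschitz constants polynomial in $N$. Uniform subdivision into $2^{O(N\log N)}$ boxes therefore achieves tolerance one.

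The scheme must be fixed before the box is known, since a scheme designed for one box could store its optimal value. The theorem does not cover branching on auxiliary variables. Nor does it cover nonmonotone steps, such as testing convexity on the current box.

The sides of width zero are inessential to the node bound. If they are widened slightly, every cover of the new box still covers $\boldsymbol x_\chi$, while the minimum changes arbitrarily little. Strong convexity of $f_2$ is claimed only on $\boldsymbol x_\chi$ itself.

### 5.2 Inexpensive schemes

For fixed data, any scheme with second-order pointwise convergence has covers of size $O(\varepsilon^{-N/2})$. By Corollary 1(b), the scheme of [19] thus attains the best possible worst-case exponent among inexpensive algebraic schemes, up to a factor $1-\delta$ for large $N$.

The overhead excluded by Theorem 2 is only logarithmic. Its instances involve exact cancellation and constants of widely differing magnitudes. Preprocessing that depends only on the computational graph is free, but all work depending on the data is charged, including work inherited from other nodes. This restriction is necessary: assembling the Hessian in $O(N\operatorname{cost}(g))$ operations reveals the cancellation. Transcendental operations, integer rounding, and randomized bounds that may be invalid lie outside the model.

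## 6 Conclusions

Two unconditional limits on McCormick-type relaxations have been established. For schemes fixed in advance and built from monotone operations with few arguments, reformulation cannot in general replace auxiliary variables at polynomial cost, even when combined with branching on the original variables. For algebraic schemes whose cost, including data processing, is proportional to that of the function, second-order convergence cannot in general be improved at nondegenerate minimizers. Within these models, a scheme that avoids exponential trees on all strongly convex quadratic problems must leave both classes.

It remains open whether Theorem 1 extends to branching on auxiliary variables. It also remains open where the necessary overhead in Theorem 2 lies between $\log N$ and $N$.

## Appendices

## A Established results

This appendix states the cited results used in the proofs.

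**Proposition 2 (radial isotropy [11]; see also [13])** *Let $v$ be a finitely valued random vector in $\mathbb R^u\setminus\{0\}$. Suppose that $\Pr[v\in U']<(\dim U')/u$ for each nonzero proper subspace $U'$. Then some invertible linear map $T$ satisfies $\mathbb E\big[(Tv)(Tv)^{\rm T}/\|Tv\|^2\big]=I/u$.*

**Proposition 3 (symmetrization and contraction [22, Chapters 4 and 6])** *Let $a_1,\dots,a_\ell$ be independent finitely valued random vectors, and let $\epsilon_1,\dots,\epsilon_\ell$ be uniform signs, independent of these and of each other. For a bounded set $Y$ and a $1$-Lipschitz function $\psi$ with $\psi(0)=0$,*
$$\mathbb E\sup_{y\in Y}\sum_b\big(\mathbb E\psi(y^{\rm T}a_b)-\psi(y^{\rm T}a_b)\big)\le2\,\mathbb E\sup_{y\in Y}y^{\rm T}\sum_b\epsilon_ba_b.$$

**Proposition 4 (Janson's inequality [18, Theorem 2.18])** *Let $(Z_J)$ be a finite indexed family of nonempty subsets of a finite set. Let $R$ contain each element independently with probability $p$. Then*
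$$\Pr[\text{no }Z_J\text{ is contained in }R]\le\exp\Bigg(-\frac{\big(\sum_Jp^{|Z_J|}\big)^2}{\sum_{Z_J\cap Z_{J'}\ne\emptyset}p^{|Z_J\cup Z_{J'}|}}\Bigg),$$
*where the lower sum is over ordered pairs, including $J=J'$.*

**Proposition 5 (from [2])** *The subset of $\mathbb R^d$ accepted by an algebraic computation tree of depth $T$ has at most $2^{O(T+d)}$ connected components, with an absolute implied constant.*

## B Intermediate results

### B.1 Establishing a common point of random convex hulls

The next proof adapts the sampling argument for subspaces of $L_1$ in [30, 9]. The linear dependence on $k$ is what makes Theorem 1 nearly optimal.

**Lemma 3** *Let $t_1,\dots,t_\ell$ be independent random points in $\mathbb R^k$, each taking at most $H$ values. If $\ell\ge256(k+1)\ln(2\ell H)$, then some fixed $t^*$ lies in $\operatorname{conv}\{t_1,\dots,t_\ell\}$ with probability at least $\frac12$.*

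*Proof* Set $v_b:=(t_b,1)$, and let the distribution of $v$ be the average of the distributions of the $v_b$. Choose a nonzero subspace $U$ of least dimension $u$ such that $\Pr[v\in U]\ge u/(k+1)$. The whole space qualifies, so $U$ exists.

By minimality, the conditional distribution of $v$ on $U$ satisfies Proposition 2. Let $T:U\to\mathbb R^u$ be the resulting map. Set $a:=Tv/\|Tv\|$ if $v\in U$, and $a:=0$ otherwise. Define $a_b$ from $v_b$ in the same way. Then
$$\mathbb E[aa^{\rm T}]=I/d,\qquad d:=u/\Pr[v\in U]\le k+1.$$

Let $\mathcal A$ be the set of at most $\ell H$ values of $a$. Define the bounded set $Y:=\{y:\mathbb E|y^{\rm T}a|\le1\}$. For $y\in Y$ and any fixed vector $S$,
$$y^{\rm T}S=d\,\mathbb E\big[(y^{\rm T}a)(a^{\rm T}S)\big]\le d\max_{\alpha\in\mathcal A}|\alpha^{\rm T}S|.\tag{6}$$

Take $S:=\sum_b\epsilon_ba_b$. Since $\cosh x\le1+x^2$ on $[-1,1]$, we have $\mathbb E\exp(\zeta\alpha^{\rm T}S)\le\exp(\zeta^2\ell/d)$ for $|\zeta|\le1$ and $\alpha\in\mathcal A$. Summing over $\alpha$ and $\zeta=\pm\frac1{16}$, and applying Jensen's inequality, gives
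$$\mathbb E\max_{\alpha\in\mathcal A}|\alpha^{\rm T}S|\le16\ln(2\ell H)+\frac\ell{16d}\le\frac\ell{8d}.$$

By (6) and Proposition 3, the nonnegative random variable
$$\Delta:=\sup_{y\in Y}\Big(\ell\,\mathbb E(y^{\rm T}a)_+-\sum_b(y^{\rm T}a_b)_+\Big)$$
has mean at most $\ell/4$. Thus $\Delta<\ell/2$ with probability at least $\frac12$.

In this event, $\mathbb Ea$ lies in the cone generated by the $a_b$. Otherwise, some $y$ would satisfy $y^{\rm T}\mathbb Ea>0$ and $y^{\rm T}a_b\le0$ for all $b$. Scaling so that $\mathbb E|y^{\rm T}a|=1$ would give $\mathbb E(y^{\rm T}a)_+>\frac12$, and hence $\Delta>\ell/2$.

So, in the same event, the fixed vector $T^{-1}\mathbb Ea$ is a nonnegative combination of the $v_b$. Its last coordinate is positive. Scaling it to the form $(t^*,1)$ proves the claim. □

### B.2 Establishing the comparison of matchings and colorings

The next proof follows the approximation method of [27, 6]. Real gates are handled by processing thresholds in decreasing order and by passing to a median.

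**Lemma 4** *Fix $\delta$, let $n$ be sufficiently large, and consider a union of blocks from Section 3.1. Let $P$ be a uniform perfect matching of this union, and let $E$ be its set of monochromatic edges under a random coloring. Let $F$ be a monotone circuit on its edge indicators, with size at most $s$ and fan-in $r\ge1$, where $s\ge2$ and $r\log_2s\le n^{1/6}$. If $\Pr[F(P)\ge\beta]\ge\frac12$, then*
$$\Pr[F(E)<\beta]\le\exp(-n^{1/6}).$$

*Proof* Set
$$w:=\lceil n^{1/6}/r\rceil,\quad W:=rw,\quad\eta:=\exp(-W\ln^2n),\quad\kappa:=66W^2\ln^2n.$$
Then $s\le2^w$ and $n^{1/6}\le W\le2n^{1/6}$. Let $\mathcal M$ be the set of matchings with at most $W$ edges, so that $|\mathcal M|\le N^W$. For $h:\mathcal M\to[-\infty,+\infty]$ and an edge set $S$, write
$$h^*(S):=\max\{h(J):J\in\mathcal M,\ J\subset S\}.$$

*Step 1: closure.* Call $h$ *closed* if, for each value $\tau$ of $h$ and each $I\in\mathcal M$,
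$$\Pr[I\subset E,\ h^*(E)<\tau]\le\eta\quad\Longrightarrow\quad h(I)\ge\tau.\tag{7}$$
Any $h$ can be made closed as follows. Process its values $\tau$ in decreasing order. While some $I$ violates (7) for the current $\tau$, raise $h(I)$ to $\tau$.

Later stages assign only smaller values, so they preserve (7) at earlier thresholds. For the same reason, each $I$ is raised at most once. Each raise changes $h^*(E)$ with probability at most $\eta$. The whole procedure therefore changes $h^*(E)$ with probability at most $\eta|\mathcal M|$.

*Step 2: counting critical matchings.* Let $h$ be closed. Call a nonempty $J\in\mathcal M$ *critical* if $h(J)>h(I)$ for all $I\subsetneq J$. It will be shown that the family $\mathcal F$ of critical matchings with $j$ edges has at most $(j\kappa^2)^j$ members.

Suppose otherwise. Write $V(J)$ for the vertex set of $J$. For a vertex set $T$ and a matching $I$ within $T$, let $\mathcal F(T,I)$ consist of those $J\in\mathcal F$ with $T\subset V(J)$ whose edges within $T$ are exactly $I$. Choose $(T,I)$ to maximize
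$$|\mathcal F(T,I)|\,\kappa^{|T|}j^{|I|}.$$
Comparison with $(\emptyset,\emptyset)$ shows that $|\mathcal F(T,I)|>1$. So $I$ is a proper subset of each member $J$. The sets $Z_J:=V(J)\setminus T$ are thus nonempty, and have a common size at most $2W$.

Let $Z$ be a nonempty subset of some $Z_J$. At most $j|Z|$ edges within $T\cup Z$ meet $Z$. Classify the members with $Z\subset Z_J$ by which of these edges they contain. By maximality, the fraction of $\mathcal F(T,I)$ with $Z\subset Z_J$ is at most
$$\kappa^{-|Z|}(1+1/j)^{j|Z|}\le(e/\kappa)^{|Z|}.$$

Let $\tau$ be the largest value for which $\mathcal G:=\{J\in\mathcal F(T,I):h(J)\ge\tau\}$ contains at least half of $\mathcal F(T,I)$. Then $\tau=h(J_0)$ for some $J_0\in\mathcal G$. The fraction of $\mathcal G$ with $Z\subset Z_J$ is at most $(2e/\kappa)^{|Z|}$.

Fix colors on $T$ that make each edge of $I$ monochromatic. Since each $J\in\mathcal G$ is a matching, colors can be prescribed on $Z_J$ that ensure $J\subset E$. The probability that some prescription is met is at least the probability that a $\frac13$-random vertex set contains some $Z_J$.

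To see this, replace the color requirements at one vertex at a time by the requirement that an independent coin of bias $\frac13$ succeeds. Condition on all other vertices. Either this vertex is irrelevant to both events, or the probability of success changes from at least $\frac13$ to exactly $\frac13$.

In Proposition 4 with $p=\frac13$, the ratio of the denominator to the numerator is at most
$$\sum_{i\ge1}\binom{2W}{i}\Big(\frac{6e}\kappa\Big)^i\le\frac{66W}\kappa.$$
Thus, conditionally on the colors on $T$, no member of $\mathcal G$ lies in $E$ with probability at most $\exp(-\kappa/(66W))=\eta$. Now (7) gives $h(I)\ge\tau=h(J_0)$, contradicting the criticality of $J_0$. The count follows.

A given matching with $j$ edges lies in $P$ with probability at most $(e/n)^j$, since $(n-i)!/n!\le(e/n)^i$ in each block. Also, $eW\kappa^2/n=O(n^{-1/6}\ln^4n)$, which is at most $\frac1{10}$ for large $n$. Hence, for each integer $i\ge0$,
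$$\Pr[P\text{ contains a critical matching with more than }i\text{ edges}]\le10^{-i}/9.\tag{8}$$

*Step 3: approximating the gates.* Each input or gate $u$ will be assigned a function $h_u$ and an approximation
$$\hat u(S):=\max\{h_u(J):J\in\mathcal M,\ J\subset S,\ |J|\le w\}.$$
For an input edge, let $h_u(J)$ indicate whether $J$ contains that edge. This approximation is exact.

For a gate $u=\psi(u_1,\dots,u_r)$, begin with $h(J):=\psi(\hat u_1(J),\dots,\hat u_r(J))$. Monotonicity gives
$$h^*(S)\le\psi(\hat u_1(S),\dots,\hat u_r(S)).$$
Equality holds if $S$ is a matching, because the union of the $r$ maximizing submatchings then belongs to $\mathcal M$. Let $h_u$ be the closure of $h$.

By Step 1, $\hat u(E)\le\psi(\hat u_1(E),\dots,\hat u_r(E))$ except with probability $\eta|\mathcal M|$. A minimal maximizer in $h_u^*(P)$ is empty or critical. So, by (8), $\hat u(P)\ge\psi(\hat u_1(P),\dots,\hat u_r(P))$ except with probability $10^{-w}/9$. Induction over the gates yields
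$$\Pr[\hat F(E)>F(E)]\le s\eta|\mathcal M|,\qquad\Pr[\hat F(P)<F(P)]\le\tfrac19.$$

By (8) with $i=0$, $\hat F(P)=h_F(\emptyset)$ with probability at least $\frac89$. Since $\frac12>\frac29$, it follows that $h_F(\emptyset)\ge\beta$. Thus $\hat F\ge\beta$ everywhere, and
$$\Pr[F(E)<\beta]\le(2N)^W\exp(-W\ln^2n)\le\exp(-n^{1/6})$$
for large $n$. □

### B.3 Establishing the volume estimate

The last lemma uses the trace argument of Chazelle and Lvov [7], which Bodwin et al. [4] applied to systems of shortest paths.

**Lemma 5** *In the setting of Section 3.2, let $R$ be a nonempty set of retained pairs, and let $\zeta\in\mathbb R^R$. The set*
$$\{\omega\in[0,1]^m:|A_{ij}\omega-\zeta_{ij}|\le1\text{ for all }(i,j)\in R\}$$
*has volume at most $e^{3\pi N^2}(q/2)^{-|R|/16}$.*

*Proof* Let $A$ have rows $A_{ij}$ for $(i,j)\in R$. By Lemma 2, $AA^{\rm T}$ has diagonal entries $q$. Each of its rows has at most $q(q-1)$ other nonzero entries, all equal to one. Hence
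$$\operatorname{tr}(AA^{\rm T})=q|R|,\qquad\operatorname{tr}\big((AA^{\rm T})^2\big)\le2q^2|R|.$$
The eigenvalues that are at least $q/2$ sum to at least $q|R|/2$. By the Cauchy–Schwarz inequality, there are at least $|R|/8$ of them. Thus $\det(I+A^{\rm T}A)\ge(q/2)^{|R|/8}$.

On the set considered, $\|\omega\|^2+\|A\omega-\zeta\|^2\le m+|R|\le3N^2$. Its volume is therefore at most
$$e^{3\pi N^2}\int_{\mathbb R^m}e^{-\pi(\|\omega\|^2+\|A\omega-\zeta\|^2)}\,d\omega\le e^{3\pi N^2}\det(I+A^{\rm T}A)^{-1/2},$$
where the last step follows by completing the square. □
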